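\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\med}{median}

\title{Beyond One Row: How Large Must a Shared Attention Cache Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
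Yang and Li showed that the log-rank slope of the sorted logits controls how
many tokens hold most of the mass of one attention row. A KV cache has to
preserve the outputs of many rows. For every set of rows, we determine the
smallest expected cache size that eviction can achieve, up to absolute constants
in size and accuracy. The cache must be accurate with high probability and stay
accurate when a few protected tokens are added. The answer is a linear program,
and independent eviction attains it. Mass coverage is the case of one row and
zero failure probability. For a row of slope $0<\gamma<1$, coverage needs
$\Theta(n)$ tokens, whereas $\Theta(n^\gamma\log^{1-\gamma}n)$ tokens are
necessary and sufficient at polynomially small failure probability, even when
the query may drift. We also find the extremal coverage budgets under arbitrary
envelopes, which settles the unit-slope boundary. Sharing can be costly:
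$O(\log n)$ rows that need $O(\log n)$ tokens each can need $n^{1-\Theta(\eps)}$
tokens together at accuracy $\eps$. A fixed-point argument extends the lower
bound, with small losses, to selectors that see the values.
\end{abstract}

\section{Introduction}\label{sec:intro}

Transformers often limit the memory cost of a long context by eviction. Some
tokens are removed from the key--value (KV) cache, and later queries apply
softmax to the rest \cite{h2o,snapkv,streamingllm}. Yang and Li \cite{yangli}
asked when the scores justify this. For one realized row of length $n$, let
$K_\eta$ be the number of tokens needed to hold mass $1-\eta$, and let $G(j)$ be
the gap between the largest and the $j$th largest logit. Their gap-envelope
theorem states that
\[
\begin{aligned}
G(j)\ge\gamma\log j-b\ \text{ for all }j,\quad\gamma>1
&\quad\Longrightarrow\quad K_\eta=O(\eta^{-1/(\gamma-1)}),\\
G(j)\le\gamma\log j+b\ \text{ for all }j,\quad\gamma<1
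&\quad\Longrightarrow\quad K_\eta=\Omega(n^{1-\gamma}).
\end{aligned}
\]
They leave open the boundary $\gamma=1$ and guarantees for future queries.

We replace the single row by an arbitrary set of rows, and mass by output error.
The selector may be randomized, with any correlation between tokens. Up to
constants, its performance turns out to be limited only by the probabilities
$x_j$ with which it keeps each token. Every row places two conditions on them.

The first condition is a \emph{floor}: the row must keep a certain fraction of
its mass. This fraction is an explicit function of the gap profile. It is of
order one above unit slope, and polynomially small for long rows below unit
slope.

The second condition is \emph{balance}: $x_j$ must be nearly constant on the
tokens that the row attends to. Softmax renormalization corrects a common
sampling rate, but it cannot correct unequal rates. Balance couples rows that
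overlap, so a high floor in one row can propagate to many others.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.6em,label=\textbf{\arabic*.},itemsep=2pt]
\item \textbf{A budget law for every set of rows.}
Floor and balance are necessary and sufficient, up to absolute constants. The
optimal shared budget is therefore given by a linear program, and so is the
optimal peak cache during decoding
(Theorem~\ref{thm:main}, Corollary~\ref{cor:online}).

\item \textbf{Sharp gap-envelope regimes.}
We evaluate the budget at every slope and every amount of query drift. For
coverage itself we identify the extremal rows and the exact range of exponents at
unit slope (Theorem~\ref{thm:envelope}, Proposition~\ref{prop:coverage}).

\item \textbf{The cost of sharing.}
Two families with the same gap profiles can have polylogarithmic and almost
linear budgets (Proposition~\ref{prop:nested}).

\item \textbf{Selectors that see the values.}
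For polynomially many rows, access to worst-case values gains at most a factor
$O(\eps^{-1}\log(n/\eps))$ in size and $O(\log(\eps^{-1}\log n))$ in accuracy
(Theorem~\ref{thm:aware}).
\end{enumerate}

\section{Related Work}\label{sec:related}

\paragraph{Coverage and forced weights.}
Our starting point is \cite{yangli}. The link between dropped mass and the error
of renormalized top-$k$ attention is also developed in \cite{tvtopk}. Shi and Gu
\cite{shigu} stress that eviction forces the weights of the retained tokens. They
prove that finding the best subset for given values is NP-hard, and they measure
its advantage over top-$k$. He and Yu \cite{heyu} observe that an accurate
unweighted subset can fail once further tokens are appended. Our requirement on
protected tokens addresses a limited form of that concern. Wang et al.\
\cite{random} find empirically that random eviction with a protected set is
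competitive with score-based rules.

\paragraph{Attention coresets.}
Discrepancy methods give small summaries when queries and keys have bounded norm
\cite{balancekv,streaming}. For centered unit keys in dimension $d$ and queries of
norm at most $\rho$, Liberty, Andoni and Kleiner \cite{lak} obtain unweighted
subsets of size $O(\sqrt d\,e^{\rho+o(\rho)}/\eps)$, and Cohen \cite{cohen}
sharpens this. Those guarantees are simultaneous over a ball of queries, while
ours hold with high probability for each row. Chen et al.\ \cite{bounded} show that
$O(e^r/\eps^2)$ uniform samples suffice when the logits lie in an interval of
length $r$, and that this is nearly optimal in the worst case over a range of
parameters. The upper bound in Theorem~\ref{thm:envelope}(iv) is the
high-confidence form of their estimate. Haverbeck et al.\ \cite{risk} determine
minimax risks for reweighted caches. The lower bounds in these works come from
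constructed instances. Ours applies to each given set of rows, and it detects an
obstruction that disappears when reweighting is allowed.

\paragraph{Sampling theory.}
Our algorithm is the Poisson sampling of survey statistics \cite{hajek}. Sampling
estimators for attention appear in \cite{magicpig}. For one uniform row, our floor
recovers the order of the classical sampler lower bound of Canetti, Even and
Goldreich \cite{ceg}. Our anti-concentration step is the grouping argument of
Montgomery-Smith \cite{ms}. The embedding of thresholds used for
Theorem~\ref{thm:aware} is the binary-tree factorization familiar from continual
counting \cite{dnpr}.

\section{From One Row to a Shared Cache: Floor and Balance}\label{sec:main}

\paragraph{Shared-cache setup.}
A \emph{row} is a probability vector $A$ on $[n]$, where $n\ge2$. Zero entries
are allowed and represent masked tokens. Write $A(S)=\sum_{j\in S}A_j$ and let
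$A_{(1)}\ge A_{(2)}\ge\cdots$ be the sorted weights. As in \cite{yangli},
\[
G(j)=\log\frac{A_{(1)}}{A_{(j)}},\qquad
K_\eta(A)=\min\{|S|:A(S)\ge1-\eta\}.
\]
Values $V_1,\dots,V_n$ lie in the unit ball of a Euclidean space of any
dimension. The exact output, the output after eviction, and the error are
\[
O=\sum_jA_jV_j,\qquad
\wt O_S=\frac1{A(S)}\sum_{j\in S}A_jV_j,\qquad
\err_A(S)=\|\wt O_S-O\|,
\]
with $\err_A(S)=\infty$ if $A(S)=0$. Logarithms are natural unless a base is shown.

\begin{definition}[Shared budget]\label{def:budget}
Let $0<\eps<1$ and $t\in\{1,2,\dots\}\cup\{\infty\}$. A random set
$S\subseteq[n]$ \emph{serves} the row $A$ if, for all fixed values and every fixed
$J\subseteq[n]$ with $|J|\le t$,
\[
\Pr\{\err_A(S\cup J)>\eps\}\le e^{-t}.
\]
For a nonempty set of rows $\cF$, finite or infinite, $B_{\eps,t}(\cF)$ is the
infimum of $\E|S|$ over random sets that serve every row of $\cF$.
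\end{definition}

The family $\cF$ may consist of the heads that share a cache, or of all rows that
future queries could produce. The set $J$ stands for \emph{protected tokens},
which are read whatever the selector does. Examples are sinks, a recent window,
and tokens fetched for the current query. The empty set is an allowed choice.

This definition contains coverage. If $A(S)>0$, then
$\err_A(S)\le2(1-A(S))$, with equality for the values $+1$ on $S$ and $-1$ off
$S$. At $t=\infty$, every set in the support must be accurate for all values, and
adding tokens only increases its mass. Hence
\begin{equation}\label{eq:endpoint}
B_{\eps,\infty}(\{A\})=K_{\eps/2}(A).
\end{equation}

\subsection{Inclusion probabilities determine the shared budget}

Fix $t$. For a row $A$ and $0<\delta<1$, define the \emph{floor}
\[
f_\delta(A)=\min\Bigl\{1,\ \max\Bigl\{\frac H\delta,\frac{tQ}{\delta^2}\Bigr\}\Bigr\},
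\qquad\text{where}\quad
H=\sum_{j\le t}A_{(j)},\quad Q=\sum_{j>t}A_{(j)}^2 .
\]
For $t\ge n$ this is read as $f_\delta(A)=1$. Since $H\le tA_{(1)}$ and
$Q\le A_{(1)}$,
\begin{equation}\label{eq:crude}
f_\delta(A)\le\min\{1,\ tA_{(1)}/\delta^2\}.
\end{equation}
Let $\cP_\delta(A)$ be the set of $x\in[0,1]^n$ for which some level $p$ satisfies
\begin{equation}\label{eq:polytope}
f_\delta(A)\le p\le1\quad\text{(floor)},\qquad
\sum_jA_j|x_j-p|\le\delta p\quad\text{(balance)}.
\end{equation}
Finally, put
\[
\Lambda_\delta(\cF)=\min\Bigl\{\sum_jx_j:\ x\in\cP_\delta(A)\text{ for every }A\in\cF\Bigr\}.
\]
For finite $\cF$, this is a linear program with $O(n|\cF|)$ variables and
constraints. Below, $\min\{1,\lambda x\}$ is taken coordinatewise.

\begin{theorem}[Shared-budget law]\label{thm:main}
Let $0<\eps\le1/100$ and $\log(n/\eps)\le t\le\infty$, and let $A$ be any row.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
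\item If a random set $S$ serves $A$ and $x_j=\Pr\{j\in S\}$, then
$\min\{1,16x\}\in\cP_{40\eps}(A)$. This holds even if $S$ serves $A$ only for
scalar values.
\item If $x\in\cP_{\eps/14}(A)$, then keeping each token $j$ independently with
probability $\min\{1,2x_j\}$ serves $A$.
\end{enumerate}
Consequently, for every family $\cF$,
\[
\tfrac1{16}\,\Lambda_{40\eps}(\cF)\ \le\ B_{\eps,t}(\cF)\ \le\ 2\,\Lambda_{\eps/14}(\cF).
\]
\end{theorem}

The constants do not depend on the context length, the number of rows, the
dimension or the confidence, and no envelope is assumed. In particular,
stratified and other correlated selection rules improve on independent coin flips
only by constants in size and accuracy.

The proof of (i) uses three kinds of test values. The indicator of the heaviest
tokens gives the term $H/\delta$. The signs of the deviations of $x_j$ from its
row average give balance. Random signs give the term $tQ/\delta^2$, after a
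conditioning step that removes rare large caches.

Because the theorem is stated row by row, it also covers decoding. For
$s\in[n]$, let $\cF_s$ be a given family of rows supported on $[s]$. A
\emph{policy} is a sequence of random sets with $S_0=\emptyset$ and
$S_s\subseteq S_{s-1}\cup\{s\}$, in which $S_s$ serves every row of $\cF_s$.

\begin{corollary}[Irreversible eviction]\label{cor:online}
Let $\Lambda^{\rm on}_\delta$ be the minimum of $\max_s\sum_jx^s_j$ over vectors
$x^s\in\bigcap_{A\in\cF_s}\cP_\delta(A)$ supported on $[s]$, subject to
$x_j^{s+1}\le x_j^s$ for $j\le s$. For $\eps,t$ as in Theorem~\ref{thm:main}, the
optimal value of $\max_s\E|S_s|$ lies between $\Lambda^{\rm on}_{40\eps}/16$ and
$2\Lambda^{\rm on}_{\eps/14}$.
\end{corollary}

\subsection{Gap envelopes give sharp budgets for later queries}

For convex families, the program has a closed form: the budget is the largest
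coverage number multiplied by the largest floor.

\begin{corollary}[Convex families]\label{cor:convex}
Let $\cF$ be compact and convex, for instance a single row. Put
$f^*_\delta=\max_{A\in\cF}f_\delta(A)$ and $K^*_\eta=\max_{A\in\cF}K_\eta(A)$.
For $0<\delta<1/4$,
\[
\tfrac18\,f^*_\delta K^*_{4\delta}\le\Lambda_\delta(\cF)\le f^*_\delta K^*_\delta .
\]
\end{corollary}

\paragraph{Query drift.}
Given an observed row $A$ and $L\ge1$, let $\cD_L(A)$ be the set of rows $A'$
with $A'_j\le LA_j$ for all $j$. Thus $\cD_1(A)=\{A\}$. If
$A_j\propto e^{\langle q,k_j\rangle}$ and $\bar k=\sum_jA_jk_j$, then
$\cD_L(A)$ contains the row of every query $q+u$ with
$\|u\|\max_j\|k_j-\bar k\|\le\log L$. Indeed,
\[
\frac{A'_j}{A_j}=\frac{e^{\langle u,k_j-\bar k\rangle}}{\sum_iA_ie^{\langle u,k_i-\bar k\rangle}},
\]
and the denominator is at least one by Jensen's inequality. The norm of $q$ is
unrestricted.

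\begin{theorem}[Budget regimes from gap envelopes]\label{thm:envelope}
Fix $\gamma,b\ge0$. Let $0<\eps\le\eps_0(\gamma,b)$,
$\log(n/\eps)\le t\le\infty$ and $L\ge1$. All constants depend only on $\gamma$
and $b$. In (i)--(iii), assume $|G(j)-\gamma\log j|\le b$ for all $j$ and write
$B=B_{\eps,t}(\cD_L(A))$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item If $\gamma>1$, then $B\asymp\min\{n,(L/\eps)^{1/(\gamma-1)}\}$. The upper
bound needs only $G(j)\ge\gamma\log j-b$.
\item If $\gamma=1$, then
$n^{1-C\eps/L}/\log n\lesssim B\lesssim n^{1-c\eps/L}$ for some $C,c>0$.
\item If $\gamma<1$ and $M=nL^{-1/(1-\gamma)}$, then
\[
B\asymp\min\Bigl\{n,\ \frac L\eps\,n^\gamma t^{1-\gamma}
+\frac{L^2t}{\eps^2}\,n^{2\gamma-1}\sum_{t<j\le M}j^{-2\gamma}\Bigr\}.
\]
\item Let $\gamma<1$. Let $\cF$ be any family of rows that satisfy only
$G(j)\le\gamma\log j+b$, each with its own ranking of the tokens. Then
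\[
\min\Bigl\{n,\frac{n^{1-\gamma}}\eps,\frac t{\eps^2}\Bigr\}
\lesssim B_{\eps,t}(\cF)\lesssim
\min\Bigl\{n,\frac{t\,n^\gamma}{\eps^2}\Bigr\}.
\]
Each bound is attained, up to constants, by a single row.
\end{enumerate}
\end{theorem}

By \eqref{eq:endpoint}, the case $t=\infty$, $L=1$ of (i) and (iv) gives the two
rates of Yang and Li, and it adds the sharp factor $1/\eps$ to the second. At
finite $t$ the picture below unit slope changes. For fixed $0<\gamma<1$, $L$ and
$\eps$, the first term of the sum in (iii) dominates when $t=o(n)$. A failure
probability $n^{-\Theta(1)}$ thus lowers the budget from $\Theta(n)$ to
$\Theta(n^\gamma\log^{1-\gamma}n)$. The upper bound in (iv) is attained by
uniform random eviction. It also holds during decoding, because the required rate
$\min\{1,Cts^{\gamma-1}/\eps^2\}$ does not increase with the length $s$.

At the deterministic endpoint, the envelope problem has an exact solution.

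\begin{proposition}[Extremal coverage and the unit-slope boundary]\label{prop:coverage}
Let $0<\eta<1$, and let $0\le l_j\le u_j$ be nonincreasing sequences with
$l_1=u_1=1$. Among rows with $l_j\le e^{-G(j)}\le u_j$ for all $j$, the least value
of $K_\eta$ is
\[
\min\Bigl\{k\ge1:\ \eta\sum_{j\le k}u_j\ge(1-\eta)\sum_{j>k}l_j\Bigr\}.
\]
The greatest value is attained by a row proportional to
$(\med\{l_j,\tau,u_j\})_j$ for some $\tau\in(0,1]$. In particular, for fixed
$\eta$ and $b$, the least and greatest values under $|G(j)-\log j|\le b$ are
$n^{\theta_-+o(1)}$ and $n^{\theta_++o(1)}$, where
\[
\theta_\pm=\frac{1-\eta}{1-\eta+\eta e^{\mp2b}}.
\]
\end{proposition}

At unit slope, the additive slack $b$ therefore changes the exponent of $n$.

\subsection{Per-row profiles do not determine the shared budget}

When a family is not convex, balance can act along a chain of overlapping rows.
Uniform attention over nested windows already shows this.

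\begin{proposition}[Nested windows]\label{prop:nested}
Let $n=2^h$, $0<\eps\le1/240$ and $\log(n/\eps)\le t\le\eps^2\sqrt n$. Let $\cF$
consist of the uniform rows on $[2^i]$ for $0\le i\le h$. Then
\[
\tfrac1{20}\,n^{1-240\eps}\le B_{\eps,t}(\cF)\le4\,n^{1-\eps/56}.
\]
Each row alone has budget $O(t/\eps^2)$. The same $h+1$ rows placed on disjoint
supports have shared budget $O(t\eps^{-2}\log n)$.
\end{proposition}

The shortest window forces rate one, and balance lets the rate fall by only a
factor $1-O(\eps)$ each time the window doubles. So no criterion based on the gap
profiles alone can replace the program $\Lambda$.

\subsection{Access to the values does not remove the obstruction}

Let $W_\eps(\cF)$ be the least $k$ with the following property. For all values in
the unit ball, some set $S$ with $|S|\le k$ satisfies $\err_A(S\cup J)\le\eps$ for
every $A\in\cF$ and every $J$ with $|J|\le1$. Here $S$ is chosen after the values
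are known.

\begin{theorem}[Value-aware selection]\label{thm:aware}
Let $0<\eps\le1/100$ and $\log(n/\eps)\le t<\infty$. There is
$\kappa=O(\log(\eps^{-1}\log n))$ such that, if $\delta=10\kappa\eps<1$, every
family satisfies
\[
W_\eps(\cF)\ge\frac{\delta}{8t}\,\Lambda_\delta(\cF).
\]
If $|\cF|\le e^t$, then $W_\eps(\cF)\le4\Lambda_{\eps/14}(\cF)$. When values and
errors are measured in the maximum norm, the lower bound holds with $\kappa=1$.
\end{theorem}

The lower bound needs a single set of values that tests every row at once. We
make the value of token $j$ encode its inclusion probability $x_j$. This is
circular, since $x$ depends on the selector's response to the values. Kakutani's
fixed-point theorem supplies a consistent choice.

\section{Discussion}\label{sec:discussion}

\subsection{What the law does and does not cover}

The law concerns the output of one attention layer under eviction with forced
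weights. It does not bound caches that store per-token biases or synthetic
tokens, such as the tail-summary slot of \cite{yangli}. The values are worst
case, and we make no empirical claim about trained models.

Definition~\ref{def:budget} and Theorem~\ref{thm:main} require stability under
protected tokens and high confidence. Both hold automatically for coverage. The
next result shows that neither can be omitted from the theorem.

\begin{proposition}[Both requirements are needed]\label{prop:scope}
Fix $0<\eps\le1/400$. For arbitrarily large $n$, there are families with the
following properties.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item If only $J=\emptyset$ is required and $t=\lceil\log(n/\eps)\rceil$, then a
correlated rule succeeds with expected size $O_\eps(\sqrt n\log n)$, while every
independent rule needs $\Omega(n)$.
\item If $t\ge5$ is held fixed, then $B_{\eps,t}=O_{\eps,t}(\sqrt n)$ while
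$\Lambda_{40\eps}=\Omega_{\eps,t}(n)$.
\end{enumerate}
\end{proposition}

\subsection{Open problems}

Three questions remain. First, we do not know whether the factor $\kappa$ in
Theorem~\ref{thm:aware} is necessary for Euclidean values. Second,
Proposition~\ref{prop:scope} shows that correlation can help at constant
confidence, and we have no law for general families in that regime. Third,
Corollary~\ref{cor:online} fixes the possible rows in advance, so it does not
cover a policy that learns them from the queries it has seen.

\section{Conclusion}\label{sec:conclusion}

The size of a shared eviction cache is set by a floor for each row and by balance
across the tokens that rows have in common. Gap profiles determine the floors.
For convex families they also determine the budget, which gives the coverage
dichotomy and its extension to later queries. For general families the overlap
between rows matters as well, and one linear program accounts for both.

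\begin{thebibliography}{99}\small

\bibitem{ceg} R.~Canetti, G.~Even and O.~Goldreich. Lower bounds for sampling
algorithms for estimating the average. \emph{Inform. Process. Lett.} 53, 1995.

\bibitem{streaming} J.~Y.~Chen, Y.~Feng, P.~Indyk, M.~Kapralov, E.~Kochetkova and
B.~Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

\bibitem{bounded} J.~Y.~Chen, Y.~Feng, P.~Indyk, M.~Kapralov, E.~Kochetkova and
B.~Prokhorov. Attention under bounded key--query similarity: space complexity and
transformer anisotropy. arXiv:2610.35020, 2026.

\bibitem{magicpig} Z.~Chen et al. MagicPIG: LSH sampling for efficient LLM
generation. \emph{ICLR}, 2025.

\bibitem{cohen} O.~I.~Cohen. Query-oblivious coresets for softmax attention:
improved bounds and efficient constructions. arXiv:2609.06327, 2026.

\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi and G.~Rothblum. Differential privacy
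under continual observation. \emph{STOC}, 2010.

\bibitem{hajek} J.~H\'ajek. Asymptotic theory of rejective sampling with varying
probabilities from a finite population. \emph{Ann. Math. Statist.} 35, 1964.

\bibitem{risk} L.~Haverbeck, C.~Amo Alonso, A.~F.~Posada-Moreno, S.~Trimpe and
M.~Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.

\bibitem{heyu} J.~He and D.~Yu. Append-observational geometry and nonlinear widths
of softmax attention states. arXiv:2611.38381, 2026.

\bibitem{kakutani} S.~Kakutani. A generalization of Brouwer's fixed point theorem.
\emph{Duke Math. J.} 8, 1941.

\bibitem{balancekv} E.~Kochetkova, K.~Sheth, I.~Han, A.~Zandieh and M.~Kapralov.
Streaming attention approximation via discrepancy theory. \emph{NeurIPS}, 2025.

\bibitem{snapkv} Y.~Li et al. SnapKV: LLM knows what you are looking for before
generation. \emph{NeurIPS}, 2024.

\bibitem{lak} E.~Liberty, A.~Andoni and E.~Kleiner. Nearly optimal attention
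coresets. arXiv:2605.05602, 2026.

\bibitem{ms} S.~J.~Montgomery-Smith. The distribution of Rademacher sums.
\emph{Proc. Amer. Math. Soc.} 109, 1990.

\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales
in Banach spaces. \emph{Ann. Probab.} 22, 1994.

\bibitem{shigu} J.~Shi and J.~Gu. Trust the mass: forced weights in KV-cache
eviction. arXiv:2608.25230, 2026.

\bibitem{tvtopk} G.~Tzachristas et al. A mathematical theory of top-$k$ sparse
attention via total variation distance. Preprint, 2025.

\bibitem{random} H.~Wang et al. Random Attention: rethinking KV cache eviction for
efficient reasoning. arXiv:2609.03430, 2026.

\bibitem{streamingllm} G.~Xiao, Y.~Tian, B.~Chen, S.~Han and M.~Lewis. Efficient
streaming language models with attention sinks. \emph{ICLR}, 2024.

\bibitem{yangli} C.~Yang and X.~Li. Beyond sparse weights: when is attention
compressible? arXiv:2608.21541, 2026.

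\bibitem{h2o} Z.~Zhang et al. H$_2$O: heavy-hitter oracle for efficient generative
inference of large language models. \emph{NeurIPS}, 2023.

\end{thebibliography}

\appendix

\section{Appendix Roadmap}

Appendix~\ref{app:law} proves Theorem~\ref{thm:main} and
Corollary~\ref{cor:online}. Appendix~\ref{app:envelope} evaluates the program for
convex families, gap envelopes and nested windows. Appendix~\ref{app:aware} proves
Theorem~\ref{thm:aware} and Proposition~\ref{prop:scope}. Besides the minimax
theorem and the Paley--Zygmund inequality, we use two published results.

\begin{fact}[Bernstein inequality in Hilbert space \cite{pinelis}]\label{fact:bernstein}
Let $Y_j$ be independent centered random vectors in a Euclidean space, with
$\|Y_j\|\le a$ and $\sum_j\E\|Y_j\|^2\le\sigma^2$. For $r>0$,
\[
\Pr\Bigl\{\Bigl\|\sum_jY_j\Bigr\|\ge r\Bigr\}
\le2\exp\Bigl(-\frac{r^2}{2\sigma^2+2ar/3}\Bigr).
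\]
\end{fact}

\begin{fact}[Kakutani \cite{kakutani}]\label{fact:kakutani}
Suppose $\Psi$ assigns a nonempty convex subset of $[0,1]^n$ to each point of
$[0,1]^n$ and has a closed graph. Then $x\in\Psi(x)$ for some $x$.
\end{fact}

\section{Proof of the Shared-Budget Law}\label{app:law}

In this appendix we fix one row and label the tokens so that
$A_1\ge A_2\ge\cdots$. Then $A_j\le H/t$ for $j>t$. Whenever $A(S)>0$,
\begin{equation}\label{eq:linear}
A(S)\,(\wt O_S-O)=\sum_jA_j\bigl(\1_S(j)-A(S)\bigr)V_j .
\end{equation}
The right side is linear in the indicator vector $\1_S$.

\subsection{Three lemmas}

\begin{lemma}[Scaling]\label{lem:scale}
Let $x\in[0,1]^n$, $0<p\le1$ and $\lambda\ge1$. If $\sum_jA_j|x_j-p|\le\delta p$,
then the same inequality holds for $x'=\min\{1,\lambda x\}$ and
$p'=\min\{1,\lambda p\}$.
\end{lemma}

\begin{proof}
If $\lambda p\le1$, then $|x'_j-p'|\le\lambda|x_j-p|$. If $\lambda p>1$, then
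$|x'_j-p'|=(1-\lambda x_j)_+\le(1-x_j/p)_+$. In both cases
$|x'_j-p'|/p'\le|x_j-p|/p$.
\end{proof}

\begin{lemma}[Protected-token test]\label{lem:pin}
Let $0<\eps\le1/4$, $w\ge1$ and $H_w=\sum_{j\le w}A_j$. There are a nonempty prefix
$I$ of at most $w$ tokens and a set $J\in\{\emptyset,I\}$ such that, for the scalar
values $\1_I$ and every $S$,
\[
\err_A(S\cup J)\le\eps\quad\Longrightarrow\quad A(S)\ge\tfrac18\min\{1,H_w/\eps\}.
\]
\end{lemma}

\begin{proof}
If $A_1>1/4$, take $I=\{1\}$ and $J=\emptyset$. Omitting token $1$ causes error at
least $A_1>\eps$, so an accurate $S$ has $A(S)>1/4$.

Otherwise let $I=J$ be the shortest prefix of mass at least $\min\{H_w,1/4\}$. Its
mass $a$ is at most $1/2$. The exact output is $a$, and the output on $S\cup J$ is
at least $a/(a+A(S))$. Accuracy gives $a/(a+A(S))\le a+\eps$, so
\[
A(S)\ge\frac{a(1-a-\eps)}{a+\eps}\ge\frac18\min\{1,a/\eps\}
\ge\frac18\min\{1,H_w/\eps\}.\qedhere
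\]
\end{proof}

\begin{lemma}[Balance test]\label{lem:balance}
Suppose $S$ serves $A$ for scalar values, and let $E$ be an event of positive
probability. Put $y_j=\Pr\{j\in S\mid E\}$ and $\bar y=\sum_jA_jy_j$. Then
\[
\sum_jA_j|y_j-\bar y|\le\eps\bar y+e^{-t}/\Pr(E).
\]
\end{lemma}

\begin{proof}
Take the deterministic values $V_j=\operatorname{sgn}(y_j-\bar y)$ and
$J=\emptyset$. Let $D$ be the right side of \eqref{eq:linear}. Then
$\E[D\mid E]=\sum_jA_j|y_j-\bar y|$. We always have $D\le1$, and $D\le\eps A(S)$
outside an event of probability at most $e^{-t}$. Since $\E[A(S)\mid E]=\bar y$,
the claim follows.
\end{proof}

\subsection{Floor and balance are necessary}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $\bar x=\sum_jA_jx_j=\E A(S)$. The hypotheses give $t>5$ and, since $H\ge1/n$,
\begin{equation}\label{eq:conf}
e^{-t}\le\eps/n\le\eps H.
\end{equation}

\emph{Step 1: balance.} By Lemma~\ref{lem:pin} with $w=t$, the event
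$E_1=\{A(S)\ge\frac18\min\{1,H/\eps\}\}$ has probability at least $1-e^{-t}$. Hence
\begin{equation}\label{eq:firstfloor}
\bar x\ge\tfrac1{16}\min\{1,H/\eps\}\ge H/16 .
\end{equation}
Apply Lemma~\ref{lem:balance} to the sure event and use \eqref{eq:conf}. This gives
$\sum_jA_j|x_j-\bar x|\le17\eps\bar x$. By Lemma~\ref{lem:scale}, it remains to
prove $\min\{1,16\bar x\}\ge f_{40\eps}(A)$.

This is clear if $\bar x\ge1/16$, so assume $\bar x<1/16$. Then
\eqref{eq:firstfloor} forces $H<\eps$, hence $t<n$, and
\begin{equation}\label{eq:H}
H\le16\eps\bar x,\qquad E_1=\{A(S)\ge H/(8\eps)\}.
\end{equation}

\emph{Step 2: random signs.} On $E_1$, put $\Delta_j=A_j(\1_S(j)/A(S)-1)$, so that
$\wt O_S-O=\sum_j\Delta_jV_j$. For $j>t$,
\[
|\Delta_j|\le A_j/A(S)\le8\eps/t .
\]
Call an outcome in $E_1$ \emph{noisy} if $\sum_{j>t}\Delta_j^2\ge160\eps^2/t$. We
claim that noisy outcomes have total probability at most $2e^{-t/2}$.

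Fix a noisy $S$, and put $\theta=20\eps/t$ and $s=\lfloor t/5\rfloor>t/10$. Then
$|\Delta_j|\le\theta$ for $j>t$, and $\sum_{j>t}\Delta_j^2\ge2s\theta^2$. Greedy
grouping yields $s$ disjoint groups of indices, each with sum of squares in
$[\theta^2,2\theta^2]$.

Let the $V_j$ be independent uniform signs, independent of $S$. The sum $X$ of
$\Delta_jV_j$ over one group satisfies $\E X^4\le3(\E X^2)^2$. The Paley--Zygmund
inequality and symmetry give $\Pr\{X\ge\theta/2\}\ge3/32$. The sum over all
ungrouped indices is nonnegative with probability at least $1/2$. So the error is
at least $s\theta/2>\eps$ with probability at least
\[
\tfrac12(3/32)^{t/5}\ge\tfrac12e^{-t/2}.
\]
For each fixed choice of signs, the failure probability is at most $e^{-t}$.
Averaging over the signs proves the claim.

\emph{Step 3: conditioning.} Let $E$ be the event that $E_1$ holds, $S$ is not
noisy, and $A(S)\le2\bar x$. By Markov's inequality,
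\[
\Pr(E)\ge\tfrac12-e^{-t}-2e^{-t/2}\ge\tfrac14 .
\]
Define $y_j$ and $\bar y$ from $E$ as in Lemma~\ref{lem:balance}. Since
$\bar y\ge H/(8\eps)$, inequality \eqref{eq:conf} gives
$4e^{-t}\le32\eps^2\bar y\le\eps\bar y$. Therefore
\[
\sum_jA_j|y_j-\bar y|\le2\eps\bar y .
\]
On $E$ we have $A(S)\le1/8$, so $\Delta_j\ge A_j/(2A(S))$ for $j\in S$. Thus, on $E$,
\[
t\sum_{j\in S,\ j>t}A_j^2\le640\,\eps^2A(S)^2\le1280\,\eps^2\bar x\,A(S).
\]
Take the conditional expectation, and use $tA_j\le H$ for $j>t$ together with
\eqref{eq:H}:
\[
tQ\bar y\le t\sum_{j>t}y_jA_j^2+H\sum_jA_j|y_j-\bar y|
\le(1280+32)\,\eps^2\bar x\bar y .
\]
Hence $tQ/(40\eps)^2\le\bar x$. By \eqref{eq:H}, also $H/(40\eps)\le\bar x$. So
$f_{40\eps}(A)\le\bar x$, as required.
\end{proof}

\subsection{Floor and balance are sufficient}

\begin{lemma}[Independent eviction]\label{lem:suff}
Let $t\ge5$, $0<\delta<1/14$ and $x\in\cP_\delta(A)$. Keep the tokens independently
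with probabilities $\min\{1,2x_j\}$. For any fixed values, with probability at least
$1-e^{-2t}$, we have $\err_A(S\cup J)\le14\delta$ for all $J$ with $|J|\le t$.
\end{lemma}

\begin{proof}
Let $p$ be the level in \eqref{eq:polytope}. If $p=1$, the tokens with $x_j<1/2$
have mass at most $2\delta$, and all other tokens are kept surely. The error is then
at most $4\delta$.

If $p<1$, the floor condition says that $t<n$ and
\begin{equation}\label{eq:bern}
H\le\delta p,\qquad tQ\le\delta^2p .
\end{equation}
Replace $(x,p)$ by $(\min\{1,2x\},\min\{1,2p\})$. This preserves \eqref{eq:bern},
and it preserves balance by Lemma~\ref{lem:scale}. Let $\xi=\1_S$ and
$\zeta=\1_{S\cup J}$, so that $\E\xi=x$. For vectors $U_j$ of norm at most one, put
\[
Z(U)=\frac1p\sum_j(\zeta_j-p)A_jU_j,\qquad
\zeta_j-p=(\zeta_j-\xi_j)+(x_j-p)+(\xi_j-x_j).
\]
The first part contributes at most $A(J)/p\le H/p\le\delta$ in norm. The second
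contributes at most $\delta$ by balance. The terms $j\le t$ of the third contribute
at most $H/p\le\delta$.

The remaining terms do not depend on $J$. They are independent, centered and of norm
at most $\delta/t$. Their second moments sum to at most
\[
\frac1{p^2}\sum_{j>t}x_jA_j^2\le\frac{pQ+(H/t)\,\delta p}{p^2}\le\frac{2\delta^2}t .
\]
By Fact~\ref{fact:bernstein}, their sum has norm at most $4\delta$ except with
probability $2e^{-2.4t}$. Apply this with $U=V$ and with the scalars $U_j=1$. With
probability at least $1-4e^{-2.4t}\ge1-e^{-2t}$, both $\|Z(V)\|$ and $|Z(1)|$ are at
most $7\delta$, for every $J$. In that case $A(S\cup J)/p=1+Z(1)>0$ and
$(1+Z(1))\wt O_{S\cup J}=O+Z(V)$. Therefore
\[
\|\wt O_{S\cup J}-O\|=\|Z(V)-Z(1)\wt O_{S\cup J}\|\le14\delta .\qedhere
\]
\end{proof}

Taking $\delta=\eps/14$ proves Theorem~\ref{thm:main}(ii). The bounds on
$B_{\eps,t}(\cF)$ follow by applying (i) and (ii) to every row, since the expected
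size of a random set is the sum of its inclusion probabilities.

\begin{proof}[Proof of Corollary~\ref{cor:online}]
For any policy, $\Pr\{j\in S_s\}$ vanishes for $s<j$ and is nonincreasing for
$s\ge j$. The map $z\mapsto\min\{1,16z\}$ preserves both properties, so
Theorem~\ref{thm:main}(i) gives the lower bound. Conversely, draw independent
uniform numbers $\omega_j\in(0,1)$ and let $S_s=\{j:\omega_j\le2x^s_j\}$. These sets
satisfy $S_s\subseteq S_{s-1}\cup\{s\}$, and Theorem~\ref{thm:main}(ii) applies at
each step.
\end{proof}

\section{Proofs for Gap Envelopes and Nested Windows}\label{app:envelope}

\subsection{Convex families}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Let $Y=\{y\in[0,1]^n:\sum_jy_j\le K^*_\delta\}$. Every $A\in\cF$ has some $y\in Y$
with $\langle A,y\rangle\ge1-\delta$. By the minimax theorem, one $y\in Y$ has this
property for all $A\in\cF$. Then $x=f^*_\delta y$ satisfies \eqref{eq:polytope} for
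every row, with $p=f^*_\delta$. This proves the upper bound.

For the lower bound, choose $A,A'\in\cF$ attaining $f^*_\delta$ and $K^*_{4\delta}$,
and let $A''=(A+A')/2$. The sorted weights of $A''$ dominate those of $A/2$, so
$f_\delta(A'')\ge f^*_\delta/4$. Let $x\in\cP_\delta(A'')$ have level $p$. The tokens
with $x_j<p/2$ have $A''$-mass at most $2\delta$, hence $A'$-mass at most $4\delta$.
So at least $K^*_{4\delta}$ tokens have $x_j\ge p/2\ge f^*_\delta/8$.
\end{proof}

Rescaling $\delta$ by a constant changes $f_\delta$ by at most a constant factor. So
for compact convex families and $\eps\le1/640$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:product}
f^*_\eps K^*_{160\eps}\lesssim B_{\eps,t}(\cF)\lesssim f^*_\eps K^*_{\eps/14}.
\end{equation}

\subsection{Budget regimes}

Write $q_j=e^{-G(j)}$. For $1\le k\le n$,
\begin{equation}\label{eq:cover}
K_\eta\le k\quad\Longleftrightarrow\quad
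\eta\sum_{j\le k}q_j\ge(1-\eta)\sum_{j>k}q_j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Sort $A$. We first show that, for the family $\cD_L(A)$ and $\eta\le1/2$,
\begin{equation}\label{eq:driftcover}
\tfrac12K_{\eta/L}(A)\le K^*_\eta\le K_{\eta/L}(A).
\end{equation}
The upper bound follows from $A'\le LA$. For the lower bound, choose $\tau$ so that
the numbers $A'_j=\min\{LA_j,\tau\}$ sum to one, and let $k=K_\eta(A')$. Then
$k\tau\ge1/2$, so at most $2k$ entries of $A'$ equal $\tau$. These entries come first,
so $L\sum_{j>2k}A_j\le\eta$. This proves \eqref{eq:driftcover}. We now insert
estimates into \eqref{eq:product}.

\emph{(i)} As in \cite{yangli}, the lower envelope gives
$\sum_{j>k}A_j\le e^bk^{1-\gamma}/(\gamma-1)$, so
$K_\eta(A)\lesssim\min\{n,\eta^{-1/(\gamma-1)}\}$. Under both envelopes
$A_j\asymp j^{-\gamma}$, so $f^*_\eps\asymp1$. If $K=K_\eta(A)\le n/2$, then
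$\eta\ge\sum_{K<j\le2K}A_j\gtrsim K^{1-\gamma}$. This gives the matching lower bound.

\emph{(ii)} The harmonic sum lies between $\log n$ and $\log(en)$, so
\[
e^{-2b}\,\frac{\log\frac{n+1}{k+1}}{\log(en)}\le\sum_{j>k}A_j
\le e^{2b}\,\frac{\log(n/k)}{\log n}.
\]
Hence $\frac n2(en)^{-e^{2b}\eta}\le K_\eta(A)\le\lceil n^{1-e^{-2b}\eta}\rceil$.
Also $1\ge f^*_\eps\ge A_1\gtrsim1/\log n$.

\emph{(iii)} Here $A_j\asymp n^{\gamma-1}j^{-\gamma}$. The ranks above $n/2$ hold a
constant share of the mass, so $K_\eta(A)\asymp n$ for all small $\eta$. Thus
$B\asymp nf^*_\eps$.

We have $LA_j\asymp M^{\gamma-1}j^{-\gamma}$. Let $A^\uparrow\in\cD_L(A)$ be the row
that fills the caps $LA_1,LA_2,\dots$ in order until its mass is one. It maximizes
$H$ over the family, with value
\[
H^*\asymp\min\{1,(t/M)^{1-\gamma}\}.
\]
There is a constant $a\in(0,1]$ such that $A^\uparrow_j=LA_j$ for all $j\le aM$. If
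$t>aM/4$, then $f^*_\eps\asymp1$, and both sides of (iii) are of order $n$.

Suppose $t\le aM/4$, and put $\Sigma=M^{2\gamma-2}\sum_{t<j\le M}j^{-2\gamma}$. The
ranks in $(aM/2,aM]$ contribute order $1/M$ to $\Sigma$, and those in $(aM,M]$
contribute $O(1/M)$. So $Q(A^\uparrow)\gtrsim\Sigma\gtrsim1/M$. Conversely, every
$A'\in\cD_L(A)$ has $A'_{(j)}\le LA_j$. Its ranks above $M$ have weights $O(1/M)$ and
total mass at most one, so $Q(A')\lesssim\Sigma+1/M\lesssim\Sigma$. Therefore
\[
f^*_\eps\asymp\min\Bigl\{1,\ \frac{(t/M)^{1-\gamma}}\eps+\frac{t\Sigma}{\eps^2}\Bigr\}.
\]
Multiplying by $n$ and using $M^{\gamma-1}=Ln^{\gamma-1}$ gives the formula.

\emph{(iv)} Every row has $q_j\ge e^{-b}n^{-\gamma}$, so $A_{(1)}\le e^bn^{\gamma-1}$.
By \eqref{eq:crude}, the constant vector $x_j=\min\{1,e^btn^{\gamma-1}/\delta^2\}$ is
feasible for $\Lambda_\delta(\cF)$. This proves the upper bound.

For the lower bound, take one row of $\cF$ and let $\eta=160\eps\le1/4$ and
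$K=K_\eta$. If $K\le n/2$, then \eqref{eq:cover} gives
$\eta K\ge(1-\eta)e^{-b}n^{1-\gamma}/2$. So $K\gtrsim\min\{n,n^{1-\gamma}/\eps\}$. If
$H\ge1/4$, then $f_\eps=1$. Otherwise the ranks in $(t,K]$ hold mass at least $1/2$,
and Cauchy--Schwarz gives $Q\ge1/(4K)$. In both cases
$f_\eps K\gtrsim\min\{K,t/\eps^2\}$, and \eqref{eq:product} applies.

For sharpness, take $q_j=1$ for $j\le m$ and $q_j=j^{-\gamma}$ for $j>m$. First let
$m=\min\{n,\lceil Cn^{1-\gamma}/\eps\rceil\}$ with $C$ large. Then $K_{\eps/14}\le m$
and $A_1\le1/m$, so \eqref{eq:crude} and \eqref{eq:product} give a budget
$O(\min\{m,t/\eps^2\})$. Next let $m=\lceil n^{1-\gamma}\rceil$. Then
$\sum_jq_j\asymp m$, and the ranks above $n/2$ hold constant mass, so
$K_{160\eps}\asymp n$. If $t\ge m/2$, then $H\gtrsim1$. Otherwise $Q\gtrsim1/m$. In
both cases the budget is $\Omega(\min\{n,tn^\gamma/\eps^2\})$.
\end{proof}

\subsection{Extremal coverage}

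\begin{proof}[Proof of Proposition~\ref{prop:coverage}]
For a given $k$, the sequence equal to $u_j$ for $j\le k$ and to $l_j$ for $j>k$ is
nonincreasing and admissible. It maximizes the left side of the inequality in
\eqref{eq:cover} and minimizes the right side. This gives the least value.

Now let $q$ be admissible, with $K=K_\eta$. Put $\tau=q_K$ and
$q'_j=\med\{l_j,\tau,u_j\}$, which is again nonincreasing and admissible. For $j<K$
we have $q'_j=\max\{l_j,\tau\}\le q_j$. For $j\ge K$ we have
$q'_j=\min\{u_j,\tau\}\ge q_j$. If $K\ge2$, the inequality in \eqref{eq:cover} fails
for $q$ at $k=K-1$, so it also fails for $q'$. Hence the budget of $q'$ is at least $K$.

At unit slope, take $l_j=e^{-b}/j$ for $j\ge2$ and $u_j=\min\{1,e^b/j\}$. Let
$k=\lfloor n^\theta\rfloor$ with $0<\theta<1$. Up to additive $O(1)$ terms, the head
sums of $l$ and $u$ are $e^{\mp b}\theta\log n$, and their tail sums are
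$e^{\mp b}(1-\theta)\log n$. The least budget therefore has the exponent that solves
$\eta e^b\theta=(1-\eta)e^{-b}(1-\theta)$, which is $\theta_-$.

The number $\theta_+$ solves $\eta e^{-b}\theta=(1-\eta)e^b(1-\theta)$. So for
$\theta>\theta_+$ and large $n$, every admissible row has $K_\eta\le k$. With
$\tau=n^{-\theta_+}$, the median row equals $l_j$ for $j\le e^{-b}n^{\theta_+}$ and
$u_j$ for $j\ge e^bn^{\theta_+}$. For $\theta<\theta_+$, its head sum is
$e^{-b}\theta\log n+O(1)$ and its tail sum is at least
$e^b(1-\theta_+)\log n-O(1)$. Thus it has $K_\eta>k$ for large $n$.
\end{proof}

\subsection{Nested windows}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
Let $x$ be feasible at $\delta=40\eps\le1/6$, with level $p_i$ for the window
$[2^i]$. The floor of the first row gives $p_0=1$. Averaging the triangle inequality
over $[2^i]$,
\[
|p_i-p_{i+1}|\le2^{-i}\sum_{j\le2^i}\bigl(|x_j-p_i|+|x_j-p_{i+1}|\bigr)
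\le\delta p_i+2\delta p_{i+1}.
\]
So $p_{i+1}\ge(1-3\delta)p_i\ge2^{-6\delta}p_i$. It follows that
$\sum_jx_j\ge(1-\delta)np_h\ge\frac56n^{1-6\delta}$, and Theorem~\ref{thm:main} gives
the lower bound.

For the upper bound, let $\delta=\eps/14$, $m_0=t/\delta^2\le196\sqrt n$ and
$x_j=\min\{1,(m_0/j)^{\delta/2}\}$. For the window $[m]$, use the level $p=x_m$. By
\eqref{eq:crude}, the floor is at most $\min\{1,m_0/m\}\le p$. Balance holds because
\[
\frac1m\sum_{j\le m}\Bigl(\frac{x_j}{x_m}-1\Bigr)
\le\int_0^1z^{-\delta/2}\,dz-1\le\delta .
\]
Finally, $\sum_jx_j\le n(m_0/n)^{\delta/2}/(1-\delta/2)\le2n^{1-\delta/4}$.

For a single window of length $m$, or for disjoint windows, use the constant rate
$\min\{1,m_0/m\}$ on each window and apply Lemma~\ref{lem:suff}.
\end{proof}

\section{Value-Aware Selection and Scope}\label{app:aware}

\subsection{The fixed-point argument}

\begin{proof}[Proof of Theorem~\ref{thm:aware}]
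For the upper bound, sample from an optimal $x$ for $\Lambda_{\eps/14}(\cF)$ as in
Lemma~\ref{lem:suff}. Some row fails with probability at most
$|\cF|e^{-2t}\le e^{-t}$. The size exceeds $4\Lambda_{\eps/14}(\cF)$ with probability
at most $1/2$. So some outcome is both small and accurate. We turn to the lower bound.

\emph{Step 1: a curve that detects thresholds.} Put $z_s=(1+\eps)^s/(8n)$. Let
$N=2^h$ be the least power of two with $z_{N-2}\ge1$, and let $\kappa=h+1$. Index
orthonormal vectors $e_I$ by the dyadic subintervals $I$ of $\{0,\dots,N-1\}$. Define
\[
\Gamma(z_s)=\kappa^{-1/2}\sum_{I\ni s}e_I\qquad(0\le s<N).
\]
Interpolate linearly between consecutive $z_s$, and set $\Gamma=\Gamma(z_0)$ on
$[0,z_0]$. Then $\Gamma$ is continuous and $\|\Gamma\|\le1$.

Given $p\in[z_0,1]$, let $s\ge0$ be least with $z_s\ge p$. The set
$\{s+1,\dots,N-1\}$ is a disjoint union of at most $h$ dyadic intervals. Let $u_p$ be
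$\sqrt\kappa$ times the sum of their basis vectors, so that $\|u_p\|\le\kappa$. The
function $g_p=\langle u_p,\Gamma\rangle$ takes values in $[0,1]$. It vanishes on
$[0,p]$ and equals one from $z_{s+1}$ on. Since
$z_{s+1}\le(1+\eps)^2p\le(1+3\eps)p$,
\begin{equation}\label{eq:ramp}
(z-p)_+\le(z-p)g_p(z)+3\eps p\qquad(0\le z\le1).
\end{equation}
For the maximum norm, use $\Gamma(z_s)=(\1\{s>s'\})_{0\le s'<N}$ instead. The same
function $g_p$ is then a coordinate of $\Gamma$, so we may take $\kappa=1$.

\emph{Step 2: the fixed point.} For $x\in[0,1]^n$, define the values
\[
V_j(x)=\tfrac12\bigl(e_j,\Gamma(x_j)\bigr),
\]
where $e_j$ is the $j$th basis vector of $\mathbb R^n$. They lie in the unit ball. Call
$S$ \emph{good for $x$} if $|S|\le W_\eps(\cF)$ and, with these values,
$\err_A(S\cup J)\le\eps$ for all $A\in\cF$ and $|J|\le1$. Let $\Psi(x)$ be the convex
hull of the indicators of the good sets. It is nonempty by the definition of $W_\eps$.

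For each $S$, the set of $x$ for which $S$ is good is closed. There are finitely many
$S$, so $\Psi(x')\subseteq\Psi(x)$ for all $x'$ near $x$. Hence $\Psi$ has a closed
graph, and Fact~\ref{fact:kakutani} gives $x\in\Psi(x)$. Thus $x$ is an average of
indicators of sets that are good for $x$. In particular, $\sum_jx_j\le W_\eps(\cF)$.

\emph{Step 3: floor and balance.} Fix $A\in\cF$ and put $p=\sum_jA_jx_j$. One
coordinate of the values is half the indicator of the heaviest token of $A$. Apply
Lemma~\ref{lem:pin} with $w=1$ and accuracy $2\eps$ to each good set, and average:
\[
p\ge\tfrac18\min\{1,A_{(1)}/(2\eps)\}\ge z_0 .
\]
Averaging \eqref{eq:linear} over the good sets gives
\[
\Bigl\|\sum_jA_j(x_j-p)V_j(x)\Bigr\|\le\eps p .
\]
Pairing with $(0,2u_p)$ yields $\sum_jA_j(x_j-p)g_p(x_j)\le2\kappa\eps p$. Since
$\sum_jA_j(x_j-p)=0$, inequality \eqref{eq:ramp} gives
\[
\sum_jA_j|x_j-p|=2\sum_jA_j(x_j-p)_+\le(4\kappa+6)\eps p\le\delta p .
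\]
Let $\lambda=8t/\delta$. Because $2\eps\le\delta$, we have
$\lambda p\ge\min\{1,tA_{(1)}/\delta^2\}\ge f_\delta(A)$ by \eqref{eq:crude}.
Lemma~\ref{lem:scale} shows that $\min\{1,\lambda x\}\in\cP_\delta(A)$. This holds for
every $A\in\cF$, so $\Lambda_\delta(\cF)\le\lambda W_\eps(\cF)$.
\end{proof}

\subsection{Why both requirements are needed}

\begin{proof}[Proof of Proposition~\ref{prop:scope}]
By \eqref{eq:crude} and Lemma~\ref{lem:suff}, there is an absolute constant $C$ with
the following property. If the tokens in the support of a row are kept independently
at a common rate of at least $CtA_{(1)}/\eps^2$, then the error exceeds $\eps/2$ with
probability at most $e^{-2t}$. Below, $N$ is large.

\emph{(i)} Take $N$ hub tokens and $N$ disjoint blocks of $N$ further tokens. Row $0$
is uniform on the hubs. Row $i$ puts mass $\eps/4$ on hub $i$ and spreads the rest
evenly over block $i$.

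Keep each hub independently with probability $\pi=Ct/(\eps^2N)$. Keep the whole block
of each kept hub, and sample the other blocks at rate $\pi$. The expected size is
$O(Nt/\eps^2)$, and row $0$ is served. Row $i$ is exact if its hub is kept. Otherwise
the block mean is estimated within $\eps/2$, except with probability $e^{-2t}$, and that
mean is within $\eps/2$ of the output.

Now consider an independent rule that succeeds. If at least half of the hubs had
inclusion probability below $1/(4N)$, all of those would be missed with probability at
least $3/4$. Their indicator would then make row $0$ fail. So at least half of the hubs
have inclusion probability at least $1/(4N)$.

Take such a hub $i$, use its indicator as the values, and condition on keeping it. Row
$i$ then fails with probability at most $4Ne^{-t}<1/2$. Success requires retained mass
at least $1/5$, hence at least $N/6$ tokens of block $i$. By independence, the
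conditioning does not affect the block. The expected size is therefore at least $N^2/24$.

\emph{(ii)} Fix an integer $a$ such that $\pi=Ct/(\eps^2a)\le e^{-t}/2$. Take a grid of
tokens with $a$ lines and $N$ columns, together with disjoint blocks $P_1,\dots,P_a$ of
$N^2$ tokens each. The family contains the uniform row on each column. For each $i$, it
also contains a mixed row that spreads half of its mass evenly over line $i$ and half
evenly over $P_i$.

Keep each line in full with probability $\pi$, independently. In addition, keep every
token independently with probability $Ct/(\eps^2N)$. The expected size is
$O_{\eps,t}(N)$. Each column is sampled independently at a common rate of at least
$\pi$, so its row is served. Mixed row $i$ fails with probability at most
$\pi+e^{-2t}\le e^{-t}$.

On the other hand, let $x$ be feasible at $\delta=40\eps\le1/10$. In each row, the
tokens with $|x_j-p|>p/2$ have mass at most $1/5$. Column rows have floor at least
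$1/a$. So in some line $i$, at least $4/5$ of the tokens have $x_j\ge1/(2a)$. These
tokens have mass at least $2/5$ in mixed row $i$, whose level is therefore at least
$1/(3a)$. Hence at least $3/5$ of the tokens of $P_i$ have $x_j\ge1/(6a)$, and
$\sum_jx_j\ge N^2/(10a)$.
\end{proof}

\end{document}
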